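# EXACT INTERFERENCE THRESHOLDS FOR STOCHASTIC NASH GAMES IN FADING COGNITIVE RADIO SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic power control games in cognitive radio are usually solved under the hypothesis that their gradient map is monotone. We drop this hypothesis and determine the interference level up to which every such game can be solved. Users maximize expected rates under independent fading. Mean signal-to-noise ratios are at most $s$, and the normalized direct gains have the law of a positive variable $X$ with unit mean and finite variance. Let

$$\phi(s)=\frac{\mathbb E[X/(1+sX)^2]}{\mathbb E[X^2/(1+sX)^2]}.$$

The worst-case threshold for the summed normalized cross gains is $1/\phi(s)$ when all constraints are private. It is $1/(2\phi(s))$ when users share sum constraints that are nested or disjoint. It is zero when power budgets are combined with the per-carrier constraints of one primary user. Strictly below the threshold, the equilibrium is unique, and a distributed scheme with one sample and one projection per step converges to it almost surely. Strictly above it, uniqueness can fail and approximating an equilibrium is PPAD-hard. Under Rayleigh fading $\phi(s)$ grows like $\ln s$, so no positive interference level is safe at all signal-to-noise ratios.

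***Index Terms***— Stochastic approximation, variational inequalities, cognitive radio, fading, PPAD

## 1. INTRODUCTION

Secondary users of a cognitive radio system spread their power over carriers to maximize their own rates. Primary users protect themselves through spectral masks or by pricing interference. Pang et al. [12] treated this game as a variational inequality when the channels are known. Koshal, Nedić and Shanbhag [7] passed to fading channels, where utilities are expected rates. They proved that an iterative proximal point scheme converges almost surely if the gradient map is strictly monotone, and they assumed that the radio game has this property.

Subsequent work weakens the hypothesis to monotonicity [4, 6, 8], or replaces it by a contraction hypothesis on proximal best responses [9]. Sufficient conditions and algorithms for fading interference channels appear in [1, 10]. These results do not answer the designer's question: how much interference can a fading network tolerate before its equilibrium ceases to be unique and computable?

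Without fading or shared constraints, it suffices that the matrix of normalized cross gains have spectral radius below one [11, 16]. One might expect the same condition, applied to mean gains, to govern the stochastic game. It does not. Under Rayleigh fading the correct bound tends to two at low signal-to-noise ratio (SNR) and to zero at high SNR. Deep fades of the direct link make a high-SNR user very sensitive to interference, and $\phi$ measures this sensitivity exactly.

Theorem 1 gives the threshold for every fading law satisfying Assumption 1, every SNR bound, and three constraint structures. In each case the same number marks the loss of uniqueness and the onset of PPAD-hardness. The thresholds concern classes of networks, and a particular network above the threshold may still be easy.

Several ingredients have precedents. Our contraction argument for private constraints adapts the $\ell_1$ analyses of Shum et al. [15] and of Su and van der Schaar [16]. Those require own power and interference to enter through a deterministic sum, which fails under fading. The estimate for nested constraints is in the spirit of sensitivity results for network flows [5]. Iterative regularization is taken from [8], and coupled recursions with proportional steplengths are studied in [14]. The reductions start from the Pure-Circuit problem [3]. Chains that amplify a small signal were used for markets in [2].

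Section 2 sets up the game and states the theorem. Sections 3 and 4 treat the two sides of the threshold. Section 5 specializes to standard fading laws, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for Euclidean projection, $\rho(\cdot)$ for the spectral radius, and $p(A)=\sum_{e\in A}p_e$. Projection onto $[-1,1]$ is denoted by $\operatorname{clip}$, and $\operatorname{sgn}0=0$.

## 2. PROBLEM DESCRIPTION

There are $Q$ secondary users and $N$ carriers. A *link* is a pair $e=(q,n)$, and $p_e$ is its power. After normalizing by the mean direct gains, the expected rate of user $q$ is

$$r_q(p)=\sum_{e\in\{q\}\times\{1,\dots,N\}}\mathbb E\left[\ln\left(1+\frac{X_ep_e}{Z_e(p)}\right)\right],\qquad Z_e(p)=\sigma_e+\sum_f g_{ef}Y_{ef}p_f. \tag{1}$$

Here $\sigma_e>0$ is the noise level. The mean cross gain $g_{ef}\ge0$ vanishes unless $e$ and $f$ belong to different users on the same carrier. We say that $e$ *hears* $f$ if $g_{ef}>0$. Users may also pay fixed prices $c_e\ge0$ per unit of power.

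**Assumption 1.** *The fading variables satisfy the following.*

*(a) Each $X_e$ has the law of $X$, where $X>0$ a.s., $\mathbb E[X]=1$ and $\mathbb E[X^2]<\infty$.*

*(b) Each $Y_{ef}$ has the law of $Y$, where $Y\ge0$ and $\mathbb E[Y]=1$.*

*(c) For each $e$, the variables $X_e$ and $Y_{ef}$, over all $f$, are mutually independent.*

Correlation across carriers is allowed. The laws of $X$ and $Y$ are fixed throughout.

Given masks $\bar p_e\ge0$, a family $\mathcal A$ of sets of links, and limits $b_A>0$, the feasible set is

$$K=\{p:\ 0\le p\le\bar p,\ \ p(A)\le b_A\ \text{for all }A\in\mathcal A\}.$$

The links of one user give a power budget. The links on one carrier give a peak interference constraint. The weighted interference constraints of [7] take this form when each user has the same mean gain on all carriers to all primary receivers that it reaches. That gain is absorbed into the user's unit of power, and (1) is written in those units.

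The marginal rate of link $e$ at power $y_e$, against interference generated by $p$, is

$$u_e(y_e,p)=\mathbb E\left[\frac{X_e}{Z_e(p)+X_ey_e}\right].$$

The gradient map is $F(p)=c-u(p,p)$. An *equilibrium* is a solution of $\mathrm{VI}(K,F)$, that is, a point of $K$ at which

$$\operatorname{gap}(p)=\max_{y\in K}F(p)^T(p-y)$$

vanishes. One exists because $F$ is continuous and $K$ is compact and convex. The multipliers of the shared constraints are the prices set by the primary users in [7, 12].

We distinguish three classes of networks.

- **Class P (private).** Every set in $\mathcal A$ is the set of links of one user. Primary users act through masks and fixed prices.
- **Class L (laminar).** Any two sets in $\mathcal A$ are nested or disjoint. Examples are budgets with a total interference constraint, peak constraints without budgets, and primary users that monitor disjoint groups.
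- **Class C (crossing).** Every set in $\mathcal A$ consists of the links of one user or the links on one carrier.

The *SNR* of a network is $\max_e\bar p_e/\sigma_e$. Its *coupling* is

$$\|\Gamma\|_1=\max_r\sum_q\Gamma_{qr},\qquad\text{where }\ \Gamma_{qr}=\max_n g_{(q,n),(r,n)}.$$

Let $R$ be the largest of the numbers $\sigma_e$, $1/\sigma_e$, $c_e$ and $b_A$.

**Theorem 1.** *Let Assumption 1 hold and fix $s>0$. Define*

$$\phi(s)=\frac{\mathbb E[X/(1+sX)^2]}{\mathbb E[X^2/(1+sX)^2]},\qquad \gamma_{\rm P}=\frac1{\phi(s)},\qquad\gamma_{\rm L}=\frac1{2\phi(s)},\qquad\gamma_{\rm C}=0.$$

*Fix ${\rm T}\in\{{\rm P,L,C}\}$ and $\gamma>0$. Consider the networks of class ${\rm T}$ with SNR at most $s$ and coupling at most $\gamma$.*

*(a) If $\gamma<\gamma_{\rm T}$, each network has a unique equilibrium $p^*$. The distributed scheme (5), with the steplengths of Assumption 2(a), converges to it a.s. The variant in Assumption 2(b), which projects onto $K$, satisfies $\mathbb E\|p^k-p^*\|^2\le C/k$ with $C$ polynomial in $QN$ and $R$.*

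*(b) If $\gamma>\gamma_{\rm T}$, some of these networks have several equilibria. For some constant $\varepsilon>0$, it is PPAD-hard to find $p\in K$ with $\operatorname{gap}(p)\le\varepsilon$. This holds with $c=0$ and all data drawn from a fixed finite set of rationals. Two carriers suffice in class P. One carrier and disjoint constraint sets suffice in class L.*

*(c) In class P, uniqueness and a.s. convergence hold whenever $\rho(\Gamma)<1/\phi(s)$. Since $\rho(\Gamma)\le\|\Gamma\|_1$, this bound is also sharp.*

We use two known results. The first follows from the Robbins–Siegmund theorem.

**Lemma 1** ([13]). *Let $V_k\ge0$ be adapted to $\mathcal F_k$, and suppose that $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1-a_k)V_k+b_k$ for all large $k$. If $a_k,b_k\ge0$ are deterministic, $\sum a_k=\infty$ and $\sum b_k<\infty$, then $V_k\to0$ a.s.*

A Pure-Circuit instance is a circuit, possibly cyclic, in which each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ subject to these rules:

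- A NOT gate negates its input if the input is $0$ or $1$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is $0$ or $1$. If the input is $0$ or $1$, both outputs equal it.

**Lemma 2** (Corollary 2.3 of [3]). *Pure-Circuit is PPAD-complete, even when each node is the input of exactly one gate.*

## 3. STOCHASTIC APPROXIMATION BELOW THE THRESHOLD

Weak coupling does not make $F$ monotone. Take two users on one carrier with $g_{12}=\gamma$ and $g_{21}=0$. The Jacobian of $F$ at zero has diagonal entries $\mathbb E[X^2]/\sigma_e^2$ and a single nonzero off-diagonal entry $\gamma/\sigma_1^2$. Its symmetric part is indefinite once $\gamma\sigma_2>2\sigma_1\mathbb E[X^2]$. We therefore work with a different map.

### 3.1. The response map

For $p\in[0,\bar p]$, let $B(p)$ be the unique maximizer over $y\in K$ of

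$$\sum_e\Big(\mathbb E\big[\ln(1+X_ey_e/Z_e(p))\big]-c_ey_e\Big). \tag{2}$$

The equilibria are exactly the fixed points of $B$.

**Lemma 3.** *The function $\phi$ is continuous and nondecreasing, with $\phi(0)=1/\mathbb E[X^2]$ and $\lim_{s\to\infty}\phi(s)=\mathbb E[1/X]$. If the SNR is at most $s$, then for all $y,y',p,p'\in[0,\bar p]$,*

$$u_e(y_e,p)-u_e(y'_e,p')=-C_e(y_e-y'_e+\xi_e),\qquad \xi_e=\sum_f\chi_{ef}(p_f-p'_f), \tag{3}$$

*for some numbers $C_e>0$ and $0\le\chi_{ef}\le\phi(s)g_{ef}$.*

*Proof.* The number $1/\phi(t)$ is the mean of $X$ after its law is reweighted by $x/(1+tx)^2$. Passing to $t'>t$ multiplies this weight by $((1+tx)/(1+t'x))^2$, which decreases in $x$. By Chebyshev's association inequality the mean cannot increase. Continuity follows from dominated convergence. The limit follows from monotone convergence after multiplying numerator and denominator by $t^2$.

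Put $S=Z_e(p)+X_ey_e$. Since $S\ge\sigma_e$, we may differentiate under the expectation:

$$-\frac{\partial u_e}{\partial y_e}=\mathbb E\frac{X_e^2}{S^2},\qquad-\frac{\partial u_e}{\partial p_f}=g_{ef}\,\mathbb E\frac{X_eY_{ef}}{S^2}.$$

With the other variables fixed, $X_e/S^2$ is nonincreasing in $Y_{ef}$. Chebyshev's inequality gives $\mathbb E[X_eY_{ef}/S^2]\le\mathbb E[X_e/S^2]$. Since $X_e$ is independent of $Z_e$ and $y_e/Z_e\le s$,

$$\mathbb E[X_e/S^2\mid Z_e]=\phi(y_e/Z_e)\,\mathbb E[X_e^2/S^2\mid Z_e]\le\phi(s)\,\mathbb E[X_e^2/S^2\mid Z_e].$$

Hence $0\le-\partial u_e/\partial p_f\le\phi(s)g_{ef}(-\partial u_e/\partial y_e)$. Integrating along the segment from $(y',p')$ to $(y,p)$ yields (3). $\square$

**Proposition 1.** *Let the SNR be at most $s$. The map $B$ is a contraction of $[0,\bar p]$, in a norm satisfying $\|\cdot\|_*\le\|\cdot\|_1$, in each of these cases:*

*(i) the network is in class P and $\phi(s)\rho(\Gamma)<1$;*

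*(ii) the network is in class L and $2\phi(s)\|\Gamma\|_1<1$.*

*Proof.* Let $y=B(p)$ and $y'=B(p')$, with multipliers $\lambda_A$ and $\lambda'_A$. Put

$$w=y-y',\qquad\delta_A=\lambda_A-\lambda'_A,\qquad\pi_e=\sum_{A\ni e}\delta_A.$$

Complementary slackness gives $\delta_Aw(A)\ge0$ for every $A$.

The number $u_e(y_e,p)-c_e-\sum_{A\ni e}\lambda_A$ lies in the normal cone of $[0,\bar p_e]$ at $y_e$, and likewise for $y'_e$. Monotonicity of the normal cone and (3) give $C_ew_e(w_e+\xi_e)\le-\pi_ew_e$. Therefore

$$\pi_ew_e\ge0\quad\Longrightarrow\quad w_e^2\le-w_e\xi_e. \tag{4}$$

(i) For $v\in\mathbb R^N$, with positive and negative parts $v^+$ and $v^-$, define the norm

$$\|v\|_\pm=\max\{\|v^+\|_1,\|v^-\|_1\}=\tfrac12\big(\|v\|_1+|\mathbf 1^Tv|\big).$$

Fix a user $q$. All its links have the same value $\pi_e=\pi$, and by symmetry we may take $\pi\ge0$. Applying (4) to the links with $w_e>0$ gives $\|w_q^+\|_1\le\|\xi_q^-\|_1$. If $\pi=0$, then (4) also gives $\|w_q^-\|_1\le\|\xi_q^+\|_1$. If $\pi>0$, then $\mathbf 1^Tw_q\ge0$, so $\|w_q^-\|_1\le\|w_q^+\|_1$. In both cases

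$$\|w_q\|_\pm\le\|\xi_q\|_\pm\le\phi(s)\sum_r\Gamma_{qr}\|p_r-p'_r\|_\pm.$$

The second inequality holds because multiplying coordinates by numbers in $[0,1]$ does not increase $\|\cdot\|_\pm$.

Choose $\theta\in(\phi(s)\rho(\Gamma),1)$ and let $h^T=\mathbf 1^T(I-\phi(s)\Gamma/\theta)^{-1}$, rescaled so that $\max_qh_q=1$. Then $h>0$ and $\phi(s)h^T\Gamma\le\theta h^T$. Thus $B$ is a $\theta$-contraction in $\|v\|_*=\sum_qh_q\|v_q\|_\pm$. If $\|\Gamma\|_1\le\gamma<1/\phi(s)$, we may instead take $h=\mathbf 1$ and $\theta=\phi(s)\gamma$.

(ii) Let $\pi_A=\sum_{A'\supseteq A}\delta_{A'}$, summed over $A'\in\mathcal A$. The sets containing a link $e$ form a chain, so telescoping gives

$$\operatorname{sgn}\pi_e=\sum_{A\ni e}\big[\operatorname{sgn}\pi_A-\operatorname{sgn}(\pi_A-\delta_A)\big].$$

Each bracket is zero or has the sign of $\delta_A$. Multiplying by $w_e$, summing over $e$ and using $\delta_Aw(A)\ge0$, we obtain $\sum_ew_e\operatorname{sgn}\pi_e\ge0$. Hence

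$$\|w\|_1\le\sum_e\big(|w_e|+w_e\operatorname{sgn}\pi_e\big).$$

A term vanishes if $\pi_ew_e<0$. Otherwise it is at most $2|\xi_e|$, by (4). So $\|w\|_1\le2\|\xi\|_1\le2\phi(s)\|\Gamma\|_1\|p-p'\|_1$. $\square$

### 3.2. A scheme with one projection per step

Evaluating $B$ would require solving a stochastic program. Instead, each user transmits at power $p^k$ and keeps a trial vector $y^k$ that tracks $B(p^k)$.

Split $\mathcal A$ into a family $\mathcal A_0$ enforced by projection and a family $\mathcal A_1$ enforced by prices. Let $K_0$ be defined by the masks and the constraints in $\mathcal A_0$. Start from $p^0=y^0=0$ and $\lambda^0=0$. With a fresh, independent channel realization in each slot, set

$$\begin{aligned}
y^{k+1}&=\Pi_{K_0}\Big[y^k+\alpha_k\Big(\frac{X_e^k}{Z_e^k(p^k)+X_e^ky_e^k}-c_e-\sum_{A\in\mathcal A_1:\,e\in A}\lambda_A^k\Big)_e\Big],\\
\lambda_A^{k+1}&=\Pi_{[0,R]}\big[\lambda_A^k+\alpha_k\big(y^k(A)-b_A-\eta_k\lambda_A^k\big)\big],\qquad A\in\mathcal A_1,\\
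p^{k+1}&=p^k+\beta_k(y^k-p^k).
\end{aligned}\tag{5}$$

If $\mathcal A_0$ contains only budgets, $K_0$ is a product over users and the scheme is distributed. A receiver needs only the ratio $Z_e^k/X_e^k$, as in the sampled gradient of [7]. A primary user needs the aggregate trial power $y^k(A)$. Priced constraints are guaranteed only in the limit.

Suppose that $B$ is a $\theta$-contraction in $\|\cdot\|_*$, and put $\mu=1-\theta$ and $D=QN$. Choose $0<m\le1\le L$ such that, on $[0,\bar p]^2$,

$$-\partial u_e/\partial y_e\ge m,\qquad\|u(y,p)-u(y,p')\|\le L\|p-p'\|_*.$$

**Assumption 2.** *One of the following holds.*

*(a) $\alpha_k=(k+1)^{-3/5}$, $\beta_k=(k+1)^{-1}$ and $\eta_k=(k+1)^{-1/10}$.*

*(b) $\mathcal A_1=\emptyset$, $\alpha_k=k_0/(k+k_0)$ and $\beta_k=\tau\alpha_k$, where $\tau=m^2\mu/(12L\sqrt D)$ and $k_0=4/(\mu\tau)$.*

Neither choice has an inner loop. The steplengths in (a) do not depend on the network. Those in (b) are proportional, and in class P this variant is still distributed.

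**Proposition 2.** *Under the hypotheses of Proposition 1 and Assumption 2, $p^k$ converges a.s. to the unique equilibrium $p^*$. Under Assumption 2(b), $\mathbb E\|p^k-p^*\|^2=O(1/k)$.*

*Proof.* Let $H$ be the incidence matrix of $\mathcal A_1$. For $v=(y,\lambda)$ in $V=K_0\times[0,R]^{\mathcal A_1}$, define

$$T_k(v)=\big(c-u(y,p^k)+H^T\lambda,\ \ b-Hy+\eta_k\lambda\big).$$

This map is strongly monotone with modulus $m_k=\min\{m,\eta_k\}$ in case (a), and $m_k=m$ in case (b). Let $\bar v^k=(\bar y^k,\bar\lambda^k)$ solve $\mathrm{VI}(V,T_k)$. Put $t_k=\|v^k-\bar v^k\|$ and $d_k=\|p^k-p^*\|_*$.

The first two lines of (5) are a projected step along an unbiased sample of $-T_k(v^k)$. The sample has conditional second moment at most a constant $G^2$. With $\mathcal F_k$ denoting the history before slot $k$,

$$\mathbb E[\|v^{k+1}-\bar v^k\|^2\mid\mathcal F_k]\le(1-2m_k\alpha_k)t_k^2+G^2\alpha_k^2.$$

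The drift $\Delta_k=\|\bar v^{k+1}-\bar v^k\|$ is $\mathcal F_k$-measurable. Strong monotonicity gives

$$\Delta_k\le\|T_{k+1}(\bar v^k)-T_k(\bar v^k)\|/m_{k+1}. \tag{6}$$

Young's inequality with parameter $m_k\alpha_k\le1$ now yields

$$\mathbb E[t_{k+1}^2\mid\mathcal F_k]\le(1-m_k\alpha_k)t_k^2+2G^2\alpha_k^2+\frac{2\Delta_k^2}{m_k\alpha_k}. \tag{7}$$

The last line of (5) and the contraction property give

$$d_{k+1}\le(1-\mu\beta_k)d_k+\beta_k\sqrt D\,\|y^k-B(p^k)\|. \tag{8}$$

*Case (a).* The iterates are bounded, so (6) gives the deterministic bound $\Delta_k=O(k^{-9/10})$. The last two terms of (7) are therefore $O(k^{-11/10})$. Since $\sum m_k\alpha_k=\infty$, Lemma 1 shows that $t_k\to0$ a.s.

Let $\lambda^\circ$ be the multipliers of the constraints in $\mathcal A_1$ at $B(p^k)$. If $\lambda_A^\circ>0$, some link $e\in A$ has positive power, so $\lambda_A^\circ\le u_e\le1/\sigma_e\le R$. Thus $(B(p^k),\lambda^\circ)$ lies in $V$ and solves the variational inequality obtained by setting $\eta_k=0$. Adding the two variational inequalities gives

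$$m\|\bar y^k-B(p^k)\|^2\le\eta_k(\bar\lambda^k)^T(\lambda^\circ-\bar\lambda^k)\le\eta_k|\mathcal A_1|R^2.$$

So $\|y^k-B(p^k)\|\to0$ a.s. Since $\sum\beta_k=\infty$, (8) implies $d_k\to0$ a.s.

*Case (b).* Here $\bar v^k=B(p^k)$, and $\|y^k-p^k\|_*\le\sqrt D\,t_k+2d_k$. From (6), and from (8) by convexity of the square,

$$\frac{2\Delta_k^2}{m\alpha_k}\le\frac{4L^2\tau^2\alpha_k}{m^3}\big(Dt_k^2+4d_k^2\big),\qquad d_{k+1}^2\le(1-\mu\beta_k)d_k^2+\frac{D\beta_k}{\mu}t_k^2.$$

Let $W_k=t_k^2+\frac{m\mu}{4D\tau}d_k^2$. The choice of $\tau$ ensures that

$$\frac{4L^2\tau^2D}{m^3}\le\frac m4,\qquad\frac{16L^2\tau^2}{m^3}\le\frac{m\mu^2}{8D},\qquad\mu\tau\le m.$$

Combining these bounds with (7), we get

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le\Big(1-\frac{\mu\tau\alpha_k}2\Big)W_k+2G^2\alpha_k^2=\Big(1-\frac2{k+k_0}\Big)W_k+\frac{2G^2k_0^2}{(k+k_0)^2}.$$

Lemma 1 gives $W_k\to0$ a.s. Induction gives $\mathbb E[W_k]\le\max\{k_0W_0,\,2G^2k_0^2\}/(k+k_0)$. $\square$

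It remains to bound the constants in the setting of Theorem 1(a). There $\mu$ is a fixed positive number, $\|\cdot\|_1\le2\|\cdot\|_*$ and $\bar p_e\le sR$. By the Cauchy–Schwarz inequality,

$$-\frac{\partial u_e}{\partial y_e}\ge u_e^2,\qquad u_e\ge\frac{(\mathbb E\sqrt X)^2}{\mathbb E[Z_e(p)+X_ey_e]}. \tag{9}$$

The denominator is at most $R(1+s+sQ\gamma)$, so $1/m$ can be taken polynomial in $Q$ and $R$. We may also take $L=\max\{1,2\gamma R^2\}$ and, in case (b), $G^2=2DR^2(1+\mathbb E[X^2])$. This proves parts (a) and (c) of Theorem 1.

The gap function has a Lipschitz constant polynomial in $D$ and $R$. Variant (b) therefore reaches expected gap $\varepsilon$ in a number of slots polynomial in $D$, $R$ and $1/\varepsilon$.

## 4. INTRACTABILITY ABOVE THE THRESHOLD

Above the threshold, a network can amplify a small change in power, and amplifiers can be assembled into logic gates. Throughout this section $c=0$. Links that are not mentioned have mask zero and noise level one. Cross gains that are not mentioned are zero.

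### 4.1. Balances

A *balance* has parameters $M\in\mathbb N$, $s_0\in[0,s)$ and $\Sigma>0$. It consists of a main link $0$ and side links $1,\dots,M$. With $\Lambda=1+s_0\Sigma$, the main link has mask $\Lambda+1$, each side link has mask $\Lambda+1/M$, and their total power is limited to $(M+1)\Lambda$.

Link $i$ has noise level $\Sigma+o_i$ for an offset $o_i$, and it hears only links outside the balance. Its *load* is

$$\ell_i=o_i+\sum_fg_{if}p_f.$$

If $M>1$, the side links hear nothing and have offset zero. We allow additional prices in $[0,\Sigma^{-3}]$, equal on the side links. These will represent multipliers of other constraints.

**Lemma 4.** *Fix $\delta>0$, $M$, $s_0$, the offsets, the cross gains, and the masks of the links that are heard. For all large $\Sigma$, the balance has SNR at most $s$ and the following property. For all outside powers and admissible prices, its part of (2), net of those prices, is maximized by*

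$$p_0=\Lambda+z,\qquad p_1=\dots=p_M=\Lambda-z/M,$$

*where*

$$z=\operatorname{clip}\Big(\frac M{M+1}\,\phi(s_0)(\ell_1-\ell_0)+\delta'\Big)\quad\text{for some }|\delta'|\le\delta. \tag{10}$$

We call $z$ the *state* of the balance.

*Proof.* The ratios of mask to noise tend to $s_0<s$. By (9), all marginal rates are at least a constant times $1/\Sigma$, so they exceed the prices. The masks sum to more than the total limit, so that limit is attained. Strict concavity and symmetry make the side powers equal, and the masks restrict $z$ to $[-1,1]$.

The denominator in $u_i$ is $\Sigma(1+s_0X)+W_i$, where

$$W_i=o_i+X(1+p_i-\Lambda)+\sum_fg_{if}Y_{if}p_f.$$

Therefore

$$u_i=\frac1\Sigma\,\mathbb E\frac X{1+s_0X}-\frac1{\Sigma^2}\,\mathbb E\frac{XW_i}{(1+s_0X)(1+s_0X+W_i/\Sigma)}.$$

We have $W_i\ge o_i$. Also $|W_i|\le\bar W$ for a variable $\bar W$ that does not depend on $\Sigma$ or the powers and satisfies $\mathbb E[X\bar W]<\infty$. By dominated convergence, the last expectation equals

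$$C_0\big(\phi(s_0)\ell_i+1+p_i-\Lambda\big)+o(1),\qquad C_0=\mathbb E[X^2/(1+s_0X)^2],$$

uniformly in $z$ and the outside powers. The derivative of the objective with respect to $z$ is thus

$$C_0\Sigma^{-2}\big[\phi(s_0)(\ell_1-\ell_0)-(1+1/M)z+o(1)\big].$$

The optimality condition on $[-1,1]$ is (10). $\square$

### 4.2. Gates

A *module* is a subnetwork with its own constraints and one output link on carrier 1. We write the output power as $\Lambda_{\rm out}+\omega z$, where $\Lambda_{\rm out}$ and $\omega$ are common to all modules. From outside, a module hears only the output links of one or two other modules. It has a bias $t\in\{0,\pm\frac12,1\}$, and its *drive* $\psi$ is $t$ plus the sum of the $z$-values of its inputs. An equilibrium of a module is a solution of its variational inequality with the input powers frozen.

**Lemma 5.** *Let $\gamma>\gamma_{\rm T}$. For each bias and each number of inputs there is a module with rational data such that, for all input powers, each of its equilibria satisfies*

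$$z\in[-1,1],\qquad\text{and}\qquad z=-\operatorname{sgn}\psi\ \ \text{if }|\psi|\ge\tfrac14. \tag{11}$$

*A network of these modules in which each output feeds at most two modules belongs to class ${\rm T}$, has SNR at most $s$, and has coupling at most $\gamma$.*

*Proof.* Decrease $\gamma$ slightly, if necessary, to make it rational. Put $g=\min\{\gamma,1\}/3$ and $\kappa=g\phi(0)/2\le1/6$. Take $\omega=1$ in classes P and L, and $\omega=3$ in class C.

In classes P and C, a balance has $M=1$ and is a single user with a budget. Its main link is on carrier 1 and its side link is on carrier 2, unless stated otherwise. In class L there is one carrier, every link is a separate user, and each balance is the group monitored by one primary user. Offsets are always chosen to produce the loads stated below, and unstated loads are zero.

Each module begins with a *reader*, a balance with $M=1$ and $s_0=0$. Its main link hears each input with gain $g/\omega$ and has load $g\psi$. By (10), its state is $z_0=\operatorname{clip}(-\kappa\psi+\delta')$. Its powers lie in $[0,2]$ however large its parameter $\Sigma$ is.

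We treat $\psi\le-\frac14$, so that $z_0\ge\kappa/4-\delta$. The case $\psi\ge\frac14$ follows by reversing signs. In each class we build a chain of signals $x_j\le\omega$ satisfying

$$x_j\ge\min\{\omega,\ ax_{j-1}-2\delta\} \tag{12}$$

with a fixed $a>1$. For small $\delta$, the first signal will be at least a constant $x_*\in(0,1]$ that does not depend on $\delta$. Taking $\delta\le(a-1)x_*/4$, we get $x_j\ge\min\{\omega,\frac{1+a}2x_{j-1}\}$. Hence $x_J=\omega$ for a fixed even number $J$.

*Class P.* Choose a rational $s_0<s$ with $a=\gamma\phi(s_0)>1$. Stages $j=1,\dots,J$ are balances with this $s_0$, and stage $0$ is the reader. Stage $j$ hears stage $j-1$ with gain $\gamma$ on both carriers, with loads $\ell_0=\gamma z_{j-1}$ and $\ell_1=-\gamma z_{j-1}$. Then

$$z_j=\operatorname{clip}(-az_{j-1}+\delta'),$$

and $x_j=(-1)^jz_j$ satisfies (12). The output is the main link of stage $J$.

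*Class L.* Choose a rational $s_0<s$ and an integer $M$ with $a=\frac{2M}{M+1}\gamma\phi(s_0)>1$. Each stage consists of two balances with these parameters, labelled $+$ and $-$. All gains in the chain equal $\gamma$.

At stage 1, the main link of $+$ hears the reader's side link, and the main link of $-$ hears the reader's main link. Their loads are $\mp\gamma z_0$, so $z_1^\pm=\operatorname{clip}(\pm\frac a2z_0+\delta'_\pm)$.

At stage $j\ge2$, the main link of $\pm$ hears the side links of $\pm$ and the main link of $\mp$ from stage $j-1$. Its load is $\gamma(z_{j-1}^\mp-z_{j-1}^\pm)$, so

$$z_j^\pm=\operatorname{clip}\big(\pm\tfrac a2(z_{j-1}^+-z_{j-1}^-)+\delta'_\pm\big).$$

Thus $x_j=\min\{z_j^+,-z_j^-\}$ satisfies (12). The output is the main link of $+$ at stage $J$.

In both classes, a user is heard either by at most one user with gain $\gamma$, or by at most two readers with gain $g$. The coupling is therefore at most $\gamma$. We apply Lemma 4 to choose $\Sigma$ for stages $1,\dots,J$ in that order. This determines $\Lambda_{\rm out}$. We then choose the reader's offset and its $\Sigma$. There is no circularity, because the reader's masks do not depend on these last choices.

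*Class C.* Carriers 1 and 2 have no peak constraint. Each module has its own further carriers $n_1,\dots,n_J$, and we set $n_{J+1}=1$. Besides the reader, it contains the following users.

- The *driver* is a balance with $s_0=0$. Its main link hears the reader's main link with gain $g$ and has load $gz_0$. Its side link is on $n_1$ and has power $1+x_0$. By (10), $x_0=\operatorname{clip}(\kappa z_0+\delta')$.
- *Relay* $j$, for $1\le j\le J$, has budget 6 and masks 7, and hears nothing. It puts power $p_j$ on $n_j$ and $p'_j$ on $n_{j+1}$. We set $x_j=3-p_j\in[-3,3]$.
- *Sensor* $j$ is a balance with $s_0=0$ and state $\zeta_j$. Its main link is on $n_j$, hears relay $j$ with gain $g$, and has load $-gx_j$. By (10), $|\zeta_j-\kappa x_j|\le\delta$.

These uses of (10) require small prices on $n_1,\dots,n_J$, which we verify below.

The peak limit is 5 on $n_1$ and 7 on $n_2,\dots,n_J$. The peak constraints and relay budgets then read

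$$x_0+\zeta_1\le x_1,\qquad(p'_{j-1}-3)+\zeta_j\le x_j\ \ (j\ge2),\qquad p'_j-3\le x_j. \tag{13}$$

Choose one $\Sigma$ large enough for the reader, the driver and the sensors. Let $u_j,u'_j$ be the marginal rates of relay $j$. Choose the relay noise levels large and rapidly increasing, so that their SNRs are at most $s$ and, at all powers,

$$\Sigma^{-3}>u_1>u'_1>u_2>u'_2>\dots>u'_J>0.$$

Consider an equilibrium of the module. Let $\lambda_j$ be the multiplier of carrier $n_j$, with $\lambda_{J+1}=0$, and let $\nu_j$ be that of relay $j$'s budget. The relay masks are inactive, so

$$u_j\le\nu_j+\lambda_j,\qquad u'_j\le\nu_j+\lambda_{j+1},$$

with equality when the corresponding power is positive.

If $\lambda_j>0$, carrier $n_j$ is full. The driver and the sensor use at most 2 each, so some relay has positive power there. Hence $\lambda_j<\Sigma^{-3}$, and Lemma 4 applies as claimed.

Suppose $x_j<3$, so that $p_j>0$. If $j\ge2$, then $\lambda_j\le u_j<u'_{j-1}\le\nu_{j-1}+\lambda_j$. Thus $\nu_{j-1}>0$ and $p'_{j-1}-3=x_{j-1}$. For every $j\ge1$, (13) then gives $x_j\ge x_{j-1}+\zeta_j$.

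Suppose $x_j>-3$, so that $p_j<6$. Either the budget is slack and $\nu_j=0$, or $p'_j>0$ and $\nu_j\le u'_j$. In both cases $\nu_j<u_j$, so $\lambda_j>0$ and carrier $n_j$ is full. Then (13) gives $x_j\le x_{j-1}+\zeta_j$.

Since $|\zeta_j-\kappa x_j|\le\delta$, these two statements give (12) and its mirror image with $a=1/(1-\kappa)$. Finally, $\nu_J\ge u'_J>0$, so $p'_J=3+x_J$. This link is the output, with $\Lambda_{\rm out}=3$. Each user is heard by at most three others, with gains at most $g$, so the coupling is at most $\gamma$. $\square$

### 4.3. The reduction

**Proposition 3.** *Part (b) of Theorem 1 holds.*

*Proof.* Connect two one-input modules of bias zero in a cycle. Take an equilibrium of the first with input $1$ and an equilibrium of the second with input $-1$. By (11) their outputs are $-1$ and $1$, so together they form an equilibrium of the network. Exchanging their roles gives a different equilibrium.

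For hardness we need an approximate form of (11). For each module, consider the pairs of input powers and feasible allocations for which

$$z\le-\tfrac98,\qquad\text{or}\qquad|\psi|\ge\tfrac14\ \text{ and }\ |z+\operatorname{sgn}\psi|\ge\tfrac18.$$

These pairs form a compact set. The module's gap function is continuous and, by (11), positive on this set. There are finitely many module types, so it exceeds a common constant $\varepsilon>0$ on all these sets.

The feasible set of a network of modules is a product, and its gap is the sum of the nonnegative module gaps. Thus, if $\operatorname{gap}(p)\le\varepsilon$, every module has $z>-\frac98$, and has $z$ within $\frac18$ of $-\operatorname{sgn}\psi$ whenever $|\psi|\ge\frac14$.

Take an instance from Lemma 2. Decode $z\ge\frac78$ as $1$, $z\le-\frac78$ as $0$, and other values as $\bot$.

- A NOT gate is a one-input module with bias $0$.
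- A NOR gate is a two-input module with bias $1$. If both inputs encode $0$, then $\psi\le-\frac34$. If either encodes $1$, then $\psi\ge1+\frac78-\frac98=\frac34$.
- A PURIFY gate sends its input to two modules with biases $\pm\frac12$, each followed by a NOT module. At least one of the two drives has absolute value at least $\frac12$, so at least one output is a bit. If the input encodes a bit, both drives have its sign and absolute value at least $\frac38$, so both outputs copy it.

Each output feeds at most two modules. The network is built in polynomial time from finitely many fixed modules, and every point with gap at most $\varepsilon$ decodes to a solution of the circuit. $\square$

In class P, the same compactness argument applies with the module gap replaced by the largest rate that any of its users can gain by deviating. Hardness therefore also holds for ordinary $\varepsilon$-Nash equilibria with constant $\varepsilon$.

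## 5. COGNITIVE RADIO SYSTEMS UNDER STANDARD FADING LAWS

By Lemma 3, the threshold $1/\phi(s)$ of class P decreases from $\mathbb E[X^2]$ at low SNR to the harmonic mean $1/\mathbb E[1/X]$ at high SNR. Theorem 1 thus has the following consequence.

**Corollary 1.** *Let Assumption 1 hold. In class P, the condition $\rho(\Gamma)<1/\mathbb E[1/X]$ guarantees uniqueness and a.s. convergence of (5) under Assumption 2 at every SNR. If $\gamma>1/\mathbb E[1/X]$, the conclusions of Theorem 1(b) hold for every sufficiently large SNR bound.*

For Nakagami fading with parameter $m>1$, the gain $X$ is gamma distributed with shape $m$, and the threshold falls from $1+1/m$ to $1-1/m$. For Rayleigh and Rician fading, the density of $X$ is positive at zero. Then $\mathbb E[1/X]=\infty$, and hardness occurs at every positive coupling once the SNR bound is large enough.

For Rayleigh fading, the model of [7], put $x=1/s$ and

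$$I=\mathbb E\frac1{x+X}=e^x\int_x^\infty\frac{e^{-t}}t\,dt.$$

Integration by parts gives $\mathbb E[(x+X)^{-2}]=1/x-I$. Consequently

$$\phi(s)=\frac{(1+x)I-1}{1+x-x(2+x)I}. \tag{14}$$

As $s\to\infty$, this equals $\ln s-1-\gamma_{\rm E}+o(1)$, where $\gamma_{\rm E}$ is Euler's constant. Table 1 evaluates (14). The thresholds for class L are half as large.

**Table 1.** Threshold of class P under Rayleigh fading

| SNR bound (dB) | $-\infty$ | $-10$ | $0$ | $10$ | $20$ | $30$ | $40$ |
|---|---|---|---|---|---|---|---|
| $1/\phi(s)$ | 2 | 1.72 | 1.09 | 0.557 | 0.298 | 0.185 | 0.131 |

The class P networks of Section 4 use very unequal budgets to attain the exact constant. The loss of uniqueness at weak coupling already occurs with two symmetric users.

**Proposition 4.** *Let $X$ and $Y$ be exponential. For every $\gamma>0$, there is a network with two users, two carriers, unit budgets and masks, and all cross gains equal to $\gamma$, that has at least three equilibria.*

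*Proof.* Best responses exhaust the budget. Let user $q$ put power $1-x_q$ on carrier $q$, where its noise level is $\sigma$, and $x_q$ on the other carrier, where its noise level is $\sigma'$. The derivative of user 1's rate with respect to $x_1$ is

$$h(x_1,x_2)=\mathbb E\frac X{\sigma'+Xx_1+\gamma Y(1-x_2)}-\mathbb E\frac X{\sigma+X(1-x_1)+\gamma Yx_2}.$$

As $\sigma\to0$, the value $h(\sigma,\sigma)$ tends to $\mathbb E[1/(\sigma'+\gamma Y)]-1$. This limit is positive for small $\sigma'$ and negative for large $\sigma'$. For all small $\sigma$ we can therefore choose $\sigma'$, in a fixed compact subset of $(0,\infty)$, with $h(\sigma,\sigma)=0$.

At this point $-\partial h/\partial x_1$ is positive and stays bounded as $\sigma\to0$. By Fatou's lemma and $\mathbb E[Y/X]=\infty$, we have $\partial h/\partial x_2\to\infty$. So, for small $\sigma$, the continuous best-response map of $[0,1]$ into itself has an interior fixed point with slope greater than one. It then has another fixed point on each side of that one. Each fixed point gives a symmetric equilibrium. $\square$

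## 6. CONCLUDING REMARKS

We have replaced the monotonicity hypothesis of [7] by explicit conditions on mean gains, SNR and the fading law, and shown that these conditions cannot be improved in the worst case. Fading scales the tolerable interference by $1/\phi(s)$. Allowing nested or disjoint shared constraints halves it. Combining budgets with per-carrier constraints reduces it to zero, so for that model some hypothesis beyond weak coupling is needed for an efficient algorithm, unless PPAD is tractable.

We make no claim exactly at the positive thresholds. The analysis uses independence of the fading variables that meet at one receiver on one carrier. The convergence results concern scheme (5), and we have not determined the exact region in which the proximal scheme of [7] converges.
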